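# A Direct Proof of Finite-Time Bounds for Neural TD with AMSGrad

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fu and Wu stated a finite-time bound for NTD-AMSGrad, which trains a deep ReLU network by temporal difference learning along one Markov trajectory. Their argument imports its estimates for momentum, sampling bias and linearization. We give a direct proof from textbook probability. It keeps their width, depth and radius conditions, applies to every step-size constant, and gives the rate $\mathcal O(1/\sqrt T)$ up to an error that vanishes with the width. The statement needs two corrections. We supply a missing normalization, without which the published bound grows with $T$. We also let the constant in the mixing term depend on the normalized step size, and show by example that it cannot be universal.

**Keywords:** Policy evaluation; Temporal difference learning; AMSGrad; ReLU networks; Markovian sampling.

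## 1. Introduction

Many reinforcement learning methods need to estimate the value of a fixed policy from a stream of dependent observations. Temporal difference learning (TD) [1] does this one transition at a time. With linear function approximation, its asymptotic behavior [2] and its finite-time behavior [3] are well understood.

Neural approximation is harder to analyze. Cai et al. [4] treated wide two-layer networks by comparing them with their linearizations. Xu and Gu [5] treated deep networks and Markovian data, using the perturbation theory of wide networks [6, 7].

Adaptive steps add a further difficulty. For AMSGrad [8], Alacaoglu et al. [9] proved a regret bound with constant momentum. Xiong et al. [10] studied linear TD with AMSGrad and a decaying momentum parameter, and Sun et al. [11] studied a related adaptive scheme for deep networks. An and Huo [12] recently showed that Adam, which lacks the running maximum of AMSGrad, can shift the limit of TD.

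The closest work is that of Fu and Wu [13], whose Theorem 1 is our subject. They split the error into five sums, treat three as in [9], and quote the other two from [5]. However, the quoted bound on the sampling bias concerns plain gradient steps, and the regret terms in their conclusion are not divided by $T$. Our contributions are as follows.

- We obtain the AMSGrad regret bound, with the same constants, from one telescoping sum. The separate momentum sums and the generalized Hölder estimate of [9] are not needed.
- We observe that the projection only moves coordinates toward their initial values. This bounds the path length, and hence the sampling bias, with no lag window and no lower bound on the second moments.
- We prove the network estimates from one product formula for Gaussian moments. It replaces the covering arguments for products of random matrices in [6].
- We show that the published inequality is false if its constants must be universal for all step sizes. We prove it with a step-size factor in the mixing term, and give conditions under which it holds unchanged.

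Section 2 fixes notation, and Section 3 describes the algorithm and assumptions. Section 4 states and proves the results. Section 5 concludes.

## 2. Preliminaries

A fixed policy generates a Markov chain of state-action pairs $x_0,x_1,\ldots$, with arbitrary initial law and stationary law $\mu$. Write $z_t=(x_{t-1},x_t)$, and let $\nu$ be the stationary law of a transition $z=(x,x')$. For a reward $r$ and discount $\gamma\in(0,1)$, the Bellman operator
$$\mathcal TQ(x)=r(x)+\gamma\,\mathbb E[Q(x')\mid x]$$
is a $\gamma$-contraction in the norm $\|\cdot\|_\mu$ of $L^2(\mu)$. As in [13], $Q^*$ denotes its fixed point.

Given features $\phi(x)\in\mathbb R^d$, the network of width $m\ge2$ and depth $L\ge2$ is
$$f(\theta,x)=\sqrt m\,W_L\,\sigma(W_{L-1}\cdots\sigma(W_1\phi(x))\cdots).\tag{1}$$
Here $\sigma$ is the ReLU and $\theta\in\mathbb R^p$ lists all weights. We write $\nabla_k$ for the gradient in $W_k$, with $\sigma'(0)=0$. The initial point $\theta_0$ has independent $\mathcal N(0,1/m)$ entries and is independent of the chain. Put $\mathbb E_0=\mathbb E[\,\cdot\mid\theta_0]$. Unmarked norms are Euclidean or Frobenius, and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$.

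We use three standard facts, the last only for Theorem 2. Throughout, $\mathbf g\sim\mathcal N(0,I_m/m)$.

**(F1)** If $\varphi$ is 1-Lipschitz, then $\mathbb P(|\varphi(\mathbf g)-\mathbb E\varphi(\mathbf g)|>t)\le2e^{-mt^2/2}$ [17, Theorem 5.6]. Hence $\|\varphi(\mathbf g)-\mathbb E\varphi(\mathbf g)\|_{L^q}\le C\sqrt{q/m}$.

**(F2)** If $W$ has at most $m$ rows and columns and independent $\mathcal N(0,1/m)$ entries, then $\mathbb P(\|W\|_{\rm op}>2+t)\le2e^{-mt^2/2}$ [18, Corollary 5.35].

**(F3)** Let $\epsilon_j$ be independent fair signs, and let $\varphi_j$ be 1-Lipschitz with $\varphi_j(0)=0$. If $y$ ranges over a bounded set containing $0$, then $\|\sup_y\sum_j\epsilon_j\varphi_j(y_j)\|_{L^q}\le\|\sup_y\sum_j\epsilon_jy_j\|_{L^q}$ for $q\ge1$ [17, Theorem 11.6].

## 3. Problem Setup, Algorithm Design, and Assumptions

The constraint set, the step-size schedule and the normalization of the data are not fully specified in [13]. We take them from [5, 9], on which that paper relies.

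Fix any $C_1>0$ and put $\psi=C_1m^{-1/2}L^{-9/4}$. Below, $c$, $C$ and $C_0$ are positive constants depending only on $C_1$. Let
$$\Theta=\{\theta:\|W_l-W_l(0)\|\le\psi\text{ for all }l\},$$
whose $\ell_\infty$-diameter is $D=2\psi$. The linearized network and the TD error are
$$\hat f(\theta,x)=f(\theta_0,x)+\langle\nabla f(\theta_0,x),\theta-\theta_0\rangle,\qquad \Delta(\theta,z)=f(\theta,x)-r(x)-\gamma f(\theta,x').$$
Define $\hat\Delta$ in the same way from $\hat f$. Let $\Pi$ be the projection in $L^2(\mu)$ onto the compact convex set $\{\hat f(\theta):\theta\in\Theta\}$.

**Definition 1** [4]. A point $\theta^*\in\Theta$ is approximately stationary if
$$\mathbb E_\nu\big[\hat\Delta(\theta^*,z)\,(\hat f(\theta,x)-\hat f(\theta^*,x))\big]\ge0\quad\text{for all }\theta\in\Theta.\tag{2}$$

Equivalently, $\hat f(\theta^*)$ is the fixed point of the contraction $\Pi\mathcal T$, so such a point exists.

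**Algorithm 1 (NTD-AMSGrad [13]).** Choose $\alpha>0$ and $\beta_1,\beta_2\in[0,1)$ with $\delta=\beta_1^2/\beta_2<1$. Set $\alpha_t=\alpha/\sqrt t$ and $m_0=v_0=\hat v_0=0$. For $t=1,2,\ldots$, compute:

1. $g_t=\Delta(\theta_{t-1},z_t)\,\nabla f(\theta_{t-1},x_{t-1})$;
2. $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$;
3. $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t\odot g_t$ and $\hat v_t=\max(\hat v_{t-1},v_t)$;
4. $u_t=\alpha_tm_t/\sqrt{\hat v_t}$ and $H_t=\operatorname{diag}(\sqrt{\hat v_t})/\alpha_t$;
5. $\theta_t=\arg\min_{\theta\in\Theta}\|\theta-(\theta_{t-1}-u_t)\|_{H_t}$, where $\|y\|_H^2=y^\top Hy$.

A coordinate with $\hat v_{t,i}=0$ has $u_{t,i}=0$ and keeps its initial value. Thus $H_tu_t=m_t$ always holds.

**Assumption 1.** For every $x$, $\|\phi(x)\|\le1$ and $|r(x)|\le1$.

**Assumption 2.** The chain is irreducible. Its mixing time $\tau^*$ is the least $t\ge1$ with $\operatorname{dist}(t)\le1/4$, where $\operatorname{dist}(t)=\sup_x\|\mathbb P(x_t\in\cdot\mid x_0=x)-\mu\|_{\rm TV}$.

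We may suppose $\tau^*<\infty$, since otherwise the convergence bounds are void. Mixing to a finer accuracy, as in [5], only increases $\tau^*$. The inequality $\operatorname{dist}(k\tau^*)\le2^{-k}$ [19, Section 4.5] gives
$$\sum_{t\ge0}\operatorname{dist}(t)\le2\tau^*.\tag{3}$$

## 4. Convergence Analysis

Let $T\ge2$ and $\omega\in(0,1)$. We impose the width condition of [13],
$$m\ge C_0\max\Big\{dL^2\log\frac m\omega,\ \psi^{-4/3}L^{-8/3}\log\frac m{\psi\omega}\Big\},\tag{4}$$
with $C_0$ large enough. Put
$$\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E_0\|\hat f(\theta_t)-\hat f(\theta^*)\|_\mu^2,$$
$$R_T=\frac{D^2\sqrt T}{2\alpha(1-\beta_1)}\sum_{i=1}^p\hat v_{T,i}^{1/2}+\frac{\alpha\sqrt{1+\log T}}{\sqrt{(1-\beta_2)(1-\delta)}}\sum_{i=1}^p\Big(\sum_{t=1}^Tg_{t,i}^2\Big)^{1/2}.$$
With the random quantity $R_T$ read in expectation, Theorem 1 of [13] asserts that
$$\mathcal E_T\le\mathbb E_0R_T+\frac{C_2\tau^*\log(T/\omega)\log T}{\lambda\sqrt T}+\frac{C_3\sqrt{\log m\log(T/\omega)}}{\lambda m^{1/6}}\tag{5}$$
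with probability at least $1-2\omega-L^2e^{-C_2m^{2/3}L}$. Here $\lambda$ is the constant in the following standard lemma [2, 3].

**Lemma 1.** Let $F(\theta,z)=\hat\Delta(\theta,z)(\hat f(\theta,x)-\hat f(\theta^*,x))$ and $\bar F(\theta)=\mathbb E_\nu F(\theta,z)$. With $\lambda=1-\gamma$,
$$\bar F(\theta)\ge\lambda\|\hat f(\theta)-\hat f(\theta^*)\|_\mu^2\quad\text{for all }\theta\in\Theta.$$

This corresponds to $\zeta=\gamma^{-2}$ in the notation $\lambda=1-\zeta^{-1/2}$ of [13]. Our theorems also hold with any other $\lambda\in(0,1)$ for which the inequality is valid.

**Lemma 2.** Let $\kappa=(1-\beta_1)/\sqrt{(1-\beta_2)(1-\delta)}$. On every trajectory and for every coordinate $i$,
$$\sum_{t=1}^T|\theta_{t,i}-\theta_{t-1,i}|\le4\kappa\alpha\sqrt T,\qquad\sum_{t=1}^T\langle g_t,\theta_{t-1}-\theta^*\rangle\le R_T.$$

For the network, put $\epsilon_m=m^{-1/6}\sqrt{\log m}$ and
$$G(x)=\psi\sum_{k=1}^L\|\nabla_kf(\theta_0,x)\|,\qquad\varepsilon(x)=\sup_{\theta\in\Theta}\psi\sum_{k=1}^L\|\nabla_kf(\theta,x)-\nabla_kf(\theta_0,x)\|.$$

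**Lemma 3.** Suppose $m\ge\max(C_0,d)$ and $2\le q\le\min(m/L^2,m^{1/3})$. For each $x$,
$$\|f(\theta_0,x)\|_{L^q}\le C\sqrt q,\qquad\|G(x)\|_{L^q}\le C2^{-L/2}.$$
If $2^L\le m^{1/6}$, then also $\|\varepsilon(x)\|_{L^q}\le C\epsilon_m$.

Finally, let $\ell=2+\log(1/\omega)$ and define the normalized step size
$$\bar\alpha=\kappa\alpha K\Lambda,\qquad K=1+\sup_{x,\,\theta\in\Theta}|\hat f(\theta,x)|,\qquad\Lambda=\sum_{i=1}^p\sup_x|\partial_if(\theta_0,x)|.$$
The factor $K\Lambda$ is fixed at initialization and does not depend on $T$. It is at most $C9^Lmp$ when all initial matrices have operator norm at most 3.

**Theorem 1.** Under Assumptions 1 and 2 and condition (4), with probability at least $1-\omega$ over $\theta_0$, we have $\mathcal E_T\le C$ and
$$\mathcal E_T\le\frac{\mathbb E_0R_T}{\lambda T}+\frac{C(\sqrt{\tau^*\ell}+\tau^*\bar\alpha)}{\lambda\sqrt T}+\frac{C\sqrt{\ell\log m}}{\lambda m^{1/6}}.\tag{6}$$

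**Theorem 2.** Under the same hypotheses, with probability at least $1-\omega$, the conclusions of Theorem 1 hold together with
$$\frac1T\sum_{t=0}^{T-1}\mathbb E_0\|f(\theta_t)-Q^*\|_\mu^2\le\frac{3\|\Pi Q^*-Q^*\|_\mu^2}{(1-\gamma)^2}+3\mathcal E_T+Cm^{-1/6}.$$

These results give both inequalities of [13], with $C(1+\bar\alpha)$ as the constant of the mixing term. Indeed, $\ell\le C\log(T/\omega)$, so for $\lambda T\ge3$ inequality (6) bounds $3\mathcal E_T$ by the right side of (5). For $\lambda T<3$, the mixing term alone exceeds $3\mathcal E_T\le3C$ once its constant is large enough.

In particular, (5) holds with universal constants when $\bar\alpha\le1$. It also holds with universal constants, for any $\alpha$, when $\mathbb E_0R_T\ge C$. This is the case for all large $T$ unless the gradients vanish almost surely. Some qualification is unavoidable, although we do not claim that the factor $1+\bar\alpha$ is optimal.

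**Proposition 1.** For any $C_1>0$, no constants $C_0,C_2,C_3$ make (5) hold with the stated probability for all problems and all $\alpha>0$.

**Proof of Lemma 1.** Put $e=\hat f(\theta)-\hat f(\theta^*)$. By (2), stationarity and Cauchy–Schwarz,
$$\bar F(\theta)\ge\mathbb E_\nu[(e(x)-\gamma e(x'))e(x)]\ge(1-\gamma)\|e\|_\mu^2.\qquad\blacksquare$$

**Proof of Lemma 2.** The usual Cauchy–Schwarz estimate for Adam reads
$$|m_{t,i}|\le(1-\beta_1)\sum_{j\le t}\delta^{(t-j)/2}\beta_2^{(t-j)/2}|g_{j,i}|\le\kappa\sqrt{v_{t,i}}.$$
Thus $|u_{t,i}|\le\kappa\alpha_t$.

For the first claim, translate so that $\theta_0=0$, and put $y=\theta_{t-1}-u_t$. Then $\theta_{t,i}$ lies between $0$ and $y_i$. Otherwise, moving it to the nearer end of that interval would stay in $\Theta$ and reduce the distance to $y$. Hence
$$|\theta_{t,i}-\theta_{t-1,i}|\le|u_{t,i}|+|y_i|-|\theta_{t,i}|\le2\kappa\alpha_t+|\theta_{t-1,i}|-|\theta_{t,i}|.$$
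Sum over $t$ and use $\sum_{t\le T}\alpha_t\le2\alpha\sqrt T$.

For the second claim, put $c_t=\langle m_t,\theta_t-\theta^*\rangle$, so that $c_0=0$. As in [9], we sum the momentum recursion before using the projection:
$$(1-\beta_1)\sum_{t=1}^T\langle g_t,\theta_{t-1}-\theta^*\rangle=(1-\beta_1)\sum_{t=1}^Tc_t+\beta_1c_T+\sum_{t=1}^T\langle m_t,\theta_{t-1}-\theta_t\rangle.\tag{7}$$
Optimality of $\theta_t$ gives
$$c_t\le\langle H_t(\theta_{t-1}-\theta_t),\theta_t-\theta^*\rangle\le\tfrac12\|\theta_{t-1}-\theta^*\|_{H_t}^2-\tfrac12\|\theta_t-\theta^*\|_{H_t}^2.$$
Since $H_t$ is diagonal and nondecreasing, telescoping yields $\sum_{t=k}^Tc_t\le\frac12D^2\operatorname{tr}H_T$ for every $1\le k\le T$. The first two terms on the right of (7) are a convex combination of the cases $k=1$ and $k=T$, so they obey the same bound.

For the last term, nonexpansiveness of the projection gives $\langle m_t,\theta_{t-1}-\theta_t\rangle\le\|u_t\|_{H_t}^2\le\kappa\alpha_t\|m_t\|_1$. As $\alpha_t$ decreases,
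$$\sum_{t=1}^T\alpha_t\|m_t\|_1\le\sum_{t=1}^T\alpha_t\|g_t\|_1\le\alpha\sqrt{1+\log T}\sum_i\Big(\sum_{t=1}^Tg_{t,i}^2\Big)^{1/2}.\tag{8}$$
Divide (7) by $1-\beta_1$. $\blacksquare$

**Proof of Lemma 3.** By homogeneity, assume $\|\phi(x)\|=1$. Let $W_l$ denote the initial weights. Write $h_0=\phi(x)$ and $h_l=A_lW_lh_{l-1}$, where $A_l$ is the diagonal 0–1 matrix of active neurons. Primes denote the same objects at $\theta\in\Theta$. The sign symmetry used below appears in [15], and the way of counting switched neurons comes from [6].

*A product formula.* For diagonal matrices $B=(B_1,\ldots,B_{L-1})$, let $J_k(B)$ be the gradient in $W_k$ of $\sqrt m\,W_LB_{L-1}W_{L-1}\cdots B_1W_1h_0$, with $B$ held fixed. It is multilinear in $B$, and $J_k(A)=\nabla_kf(\theta_0,x)$.

Fix $2\le n\le m/L^2$ and a deterministic set $S$ of at most $n$ hidden neurons. Let $A^S$ be $A$ with the entries in $S$ switched. For a Gaussian row $w$ and fixed vectors $h\ne0$ and $v$, the symmetry $w\mapsto-w$ shows that the sign of $w\cdot h$ is a fair coin independent of $|w\cdot v|$. Thus, given the lower layers with $h_{l-1}\neq0$, the norm $\|A_lW_lv\|$ is distributed as $\|v\|\,\|\sigma(\mathbf g)\|$. It is zero if $h_{l-1}=0$. By (F1), conditionally on the lower layers,
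$$\|A_lW_lv\|_{L^n}\le a\|v\|,\qquad\|(A_l^S-A_l)W_lv\|_{L^n}\le b\|v\|,\tag{9}$$
where $b=C\sqrt{n/m}\le C/L$ and $a=2^{-1/2}+b$.

Suppose $B_l=A_l^S-A_l$ in $j$ specified layers and $B_l=A_l$ in the others. We claim that
$$\|J_k(B)\|_{L^n}\le2\sqrt m\,a^{L-1-j}b^j.\tag{10}$$
For $k=L$, iterate (9). For $k<L$,
$$\|J_k(B)\|=\sqrt m\,\|W_LM\|\,\|B_{k-1}W_{k-1}\cdots B_1W_1h_0\|,\qquad M=B_{L-1}W_{L-1}\cdots W_{k+1}B_k.$$
The square matrices $M$ and $M^\top$ have the same singular values. Given the hidden layers, $\|W_LM\|$ therefore has the law of $\|MW_L^\top\|$. Make this replacement and integrate out $W_{L-1},\ldots,W_{k+1}$ by (9). Integrating $B_kW_L^\top$ over $W_L$ contributes at most $2a$ or $b$, according to the type of $B_k$. Then integrate out $W_{k-1},\ldots,W_1$. This proves (10).

Taking $j=0$ and $n=q$ bounds $G$. Also, (9) gives $\|h_l\|_{L^q}\le C2^{-l/2}$. This bounds $f(\theta_0,x)$, which is distributed as $\|h_{L-1}\|$ times an independent standard Gaussian.

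Put $Z_S=\psi\sum_k\|J_k(A^S)-J_k(A)\|$. Multilinearity and (10) give
$$\|Z_S\|_{L^n}\le2\psi L\sqrt m\,\big((a+b)^{L-1}-a^{L-1}\big)\le CL^{-1/4}2^{-L/2}\sqrt{n/m}.\tag{11}$$

*Few neurons switch.* Now let $2^L\le m^{1/6}$ and $\varrho=2^LL^{-1/2}m^{-1/3}$. By (F2), (F1) and the binomial Chernoff bound, the following hold in all layers outside an event of probability $e^{-\sqrt m}$:

- $\|W_l\|_{\rm op}\le2+1/L$;
- $\|h_l\|\ge2^{-1/2}(1-1/L)\|h_{l-1}\|$ for $l<L$, and hence $\|h_l\|\ge c2^{-L/2}$;
- at most $2\varrho m$ coordinates of $W_lh_{l-1}$ have modulus at most $\varrho\|h_{l-1}\|/\sqrt m$.

Since $\psi\le1/L$, changing one matrix at a time gives, for all $\theta\in\Theta$,
$$\|W_l'h_{l-1}'-W_lh_{l-1}\|\le CL2^L\psi,\qquad\|\nabla_kf(\theta,x)-J_k(A')\|\le C\sqrt m\,L2^L\psi.\tag{12}$$
Apart from the $2\varrho m$ exceptions in its layer, a neuron can switch only if its input moves by at least $c\varrho2^{-L/2}/\sqrt m$. By (12), at most $CL^28^L\psi^2m/\varrho^2\le C\varrho m$ neurons per layer do so. Thus $A'=A^S$ for some $S$ with
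$$|S|\le s:=\lceil CL^{1/2}2^Lm^{2/3}\rceil.$$

*A union bound.* There are at most $m^{2s}$ such sets. Take $n=s\log m$, which is at most $m/L^2$ for large $m$. Then (11) is at most $C\epsilon_m$. By Markov's inequality, each $Z_S$ exceeds $e^3C\epsilon_m$ with probability at most $m^{-3s}$. The second estimate in (12) adds at most $C\psi^2\sqrt m\,L^22^L\le C\epsilon_m$. Therefore $\varepsilon(x)\le C\epsilon_m$ outside an event of probability $2e^{-\sqrt m}$.

On that event use $\varepsilon(x)\le C\prod_l(1+\|W_l\|_{\rm op})$, whose $L^{2q}$ norm is at most $C^L\le m^C$ by (F2). By Cauchy–Schwarz, its contribution to $\|\varepsilon(x)\|_{L^q}$ is at most $m^C(2e^{-\sqrt m})^{1/(2q)}\le C\epsilon_m$. $\blacksquare$

**Proof of Theorem 1.** Condition (4) allows $q=2\ell$ in Lemma 3. Suppose a nonnegative function $Y$, depending on $\theta_0$, has $L^\ell$ norm at most $y$ at each argument. For any fixed probability measure $\varpi$ on the arguments, the inequalities of Jensen and Markov give
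$$\mathbb P\big(\|Y\|_{L^2(\varpi)}>ey\big)\le e^{-\ell}<\omega/7.\tag{13}$$
We use this three times here and once for Theorem 2.

First apply it to $G$. Since $|\hat f(\theta,x)-\hat f(\theta^*,x)|\le2G(x)$, we get $\mathcal E_T\le C2^{-L}$. This proves the theorem when $2^L>m^{1/6}$, so assume $2^L\le m^{1/6}$.

Put $\xi(\theta,z)=\bar F(\theta)-F(\theta,z)$. Lemmas 1 and 2 give
$$\lambda T\mathcal E_T\le\mathbb E_0R_T+\underbrace{\sum_{t=1}^T\mathbb E_0\big[F(\theta_{t-1},z_t)-\langle g_t,\theta_{t-1}-\theta^*\rangle\big]}_{I_1}+\underbrace{\sum_{t=1}^T\mathbb E_0\,\xi(\theta_{t-1},z_t)}_{I_2}.\tag{14}$$

*Linearization.* Along the segment from $\theta_0$ to $\theta$, the function $f$ is continuous and piecewise polynomial. Integrating its derivative gives $|f(\theta,x)-\hat f(\theta,x)|\le\varepsilon(x)$. Also
$$|\hat\Delta(\theta,z)|\le U:=1+|f(\theta_0,x)|+|f(\theta_0,x')|+G(x)+G(x').$$
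Hence, uniformly on $\Theta$, we have $|F(\theta,z)|\le Y_1(z):=2UG(x)$ and
$$\big|F(\theta,z)-\Delta(\theta,z)\langle\nabla f(\theta,x),\theta-\theta^*\rangle\big|\le Y_2(z):=2U\varepsilon(x)+2\big(\varepsilon(x)+\varepsilon(x')\big)\big(G(x)+\varepsilon(x)\big).$$
Let $\rho$ be the average of the laws of $z_1,\ldots,z_T$. Lemma 3, Cauchy–Schwarz and two uses of (13) give
$$\|Y_1\|_{L^2(\nu+\rho)}\le C\sqrt\ell,\qquad\|Y_2\|_{L^2(\rho)}\le C\sqrt\ell\,\epsilon_m.$$
In particular, $I_1\le CT\sqrt\ell\,\epsilon_m$.

*Sampling bias.* We expand in increments, which is the series form of the Poisson-equation method [14]:
$$I_2=T\int F(\theta_0,\cdot)\,d(\nu-\rho)+\sum_{j=1}^{T-1}\sum_{t=j+1}^T\mathbb E_0\big[\xi(\theta_j,z_t)-\xi(\theta_{j-1},z_t)\big].$$
The measure $|\nu-\rho|$ is dominated by $\nu+\rho$ and has mass at most $4\tau^*/T$ by (3). By Cauchy–Schwarz, the first term is at most $C\sqrt{T\tau^*\ell}$.

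Let $b_j=\sup_z|F(\theta_j,z)-F(\theta_{j-1},z)|$. Both factors of $F$ have modulus at most $2K$, so
$$b_j\le6K\sum_i\sup_x|\partial_if(\theta_0,x)|\,|\theta_{j,i}-\theta_{j-1,i}|.$$
Lemma 2 gives $\sum_{j\le T}b_j\le24\bar\alpha\sqrt T$. Given $\theta_0$ and $x_0,\ldots,x_j$, the points $\theta_{j-1}$ and $\theta_j$ are fixed, and the law of $z_t$ is within $\operatorname{dist}(t-1-j)$ of $\nu$. The double sum is therefore at most
$$\sum_j\sum_{t>j}2\operatorname{dist}(t-1-j)\,\mathbb E_0b_j\le96\,\tau^*\bar\alpha\sqrt T.$$
Insert these bounds in (14) and divide by $\lambda T$. $\blacksquare$

**Proof of Theorem 2.** As in [4, 5], split $f(\theta_t)-Q^*$ at $\hat f(\theta_t)$ and $\hat f(\theta^*)$. The two fixed-point equations give
$$\|\hat f(\theta^*)-Q^*\|_\mu\le\gamma\|\hat f(\theta^*)-Q^*\|_\mu+\|\Pi Q^*-Q^*\|_\mu.$$
By (13), it remains to show that $Z(x)=\sup_{\theta\in\Theta}|f(\theta,x)-\hat f(\theta,x)|$ has $L^\ell$ norm at most $Cm^{-1/12}$. When $2^L\le m^{1/6}$, this follows from $Z\le\varepsilon$.

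Otherwise, let $k=\lfloor\frac16\log_2m\rfloor<L$. We peel off the upper layers by contraction, in the manner of [16]. With $\mathbf g$ independent of the weights, put
$$X_l(\mathbf g)=\sup_{\theta\in\Theta}\sqrt m\,\langle\mathbf g,h_l'-h_l\rangle\ge0,\qquad V_l=\sup_{\theta\in\Theta}\|h_l'\|\le\|h_l\|+\sqrt{2\pi}\,\mathbb E_{\mathbf g}X_l.$$
Apply Lemma 3 to the depth-$k$ network with output weights $\mathbf g$, whose prescribed radius exceeds $\psi$. It gives $\|X_{k-1}\|_{L^\ell}\le C(2^{-k/2}+\epsilon_m)\le Cm^{-1/12}$. Also, $\|V_l\|_{L^\ell}\le Cm^{-1/12}+C\|X_l\|_{L^\ell}$ for $l\ge k-1$.

For $k\le l<L$, apply (F3) to the signs of $\mathbf g$ to remove the ReLU. The vector $W_l^\top\mathbf g$ is distributed as $\|\mathbf g\|$ times an independent copy of $\mathbf g$, and $\|\mathbf g\|_{L^\ell}\le1+C/L$. Thus
$$\|X_l\|_{L^\ell}\le\Big\|\sup_\theta\sqrt m\,\langle\mathbf g,W_l'h_{l-1}'-W_lh_{l-1}\rangle\Big\|_{L^\ell}\le\Big(1+\frac CL\Big)\big(\|X_{l-1}\|_{L^\ell}+\sqrt m\,\psi\|V_{l-1}\|_{L^\ell}\big).$$
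Since $\sqrt m\,\psi\le C/L$, iteration gives $\|X_{L-1}\|_{L^\ell}\le Cm^{-1/12}$. The claim follows from
$$Z\le G+X_{L-1}(W_L^\top)+X_{L-1}(-W_L^\top)+\sqrt m\,\psi V_{L-1}.\qquad\blacksquare$$

**Proof of Proposition 1.** AMSGrad can take large steps on tiny gradients. We use this to make the iterates oscillate while $R_T\to0$. Let $m\to\infty$ and take
$$L=d=2,\quad\beta_1=0,\quad\beta_2=\tfrac12,\quad\alpha=m^{-1/2},\quad\omega=\tfrac1m,\quad T=\lceil\log^3m\rceil,\quad\gamma=\eta:=m^{-3/5}.$$
Then (4) holds for large $m$. We write $\tilde{\mathcal O}$ to hide fixed powers of $\log m$.

There is one action. The chain starts at state 1 and cycles through $1,2,3,4$, except that it stays at 1 with probability $1/2$. States $1,2,3$ have feature $\eta e_2$ and rewards $-1,1,1$. State 4 has feature $e_1$ and a reward $r_4$ chosen below. We write feature vectors as arguments of $f$, and put $W_1=(\mathbf u,\mathbf w)$ and $W_2=\mathbf b^\top$.

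By Gaussian tails, Lemma 3 and the law of large numbers, the following hold with probability tending to one:

- throughout $\Theta$, all weights are $\tilde{\mathcal O}(m^{-1/2})$ and $|f(\theta,e_i)|\le\log m$;
- $\varepsilon(e_2)=\tilde{\mathcal O}(m^{-1/6})$, and both layers of $\nabla f(\theta_0,e_2)$ have norm $(2^{-1/2}+o(1))\sqrt m$;
- $\langle\sigma(\mathbf u_0),\sigma(\mathbf w_0)\rangle=1/(2\pi)+o(1)$.

Let $N$ normalize each layer of a vector to length one. Define $\theta^\pm=\theta_0\pm\psi N(\nabla f(\theta_0,e_2))$ and
$$y=\sqrt m\,\Big\langle\mathbf b_0+\psi\frac{\sigma(\mathbf w^+)}{\|\sigma(\mathbf w^+)\|},\ \sigma(\mathbf u_0)\Big\rangle.$$
With the constant $c_*=\sqrt m\,\psi/(\sqrt2\,\pi)$, we have
$$y=f(\theta_0,e_1)+c_*+o(1),\qquad\hat f(\theta^\pm,e_1)=f(\theta_0,e_1)\pm c_*+o(1).\tag{15}$$
Since $f(\theta_0,e_1)$ tends in law to $\mathcal N(0,1/2)$, we have $|y|\le1$ with probability bounded below. By pigeonhole, there is a deterministic $r_4\in[-1,1]$ such that $|y-r_4|\le\eta$ and the listed properties hold together with probability at least $c\eta$. This exceeds the failure probability allowed in (5). Work on this event.

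We show by induction that $|\Delta(\theta_{t-1},z_t)|\,\|\phi(x_{t-1})\|\le2\eta$ for all $t\le T$. At states 1–3 this is immediate, because $\Delta=-r+o(1)$. As long as it holds, the entries of $g_t$ are $\tilde{\mathcal O}(\eta)$ and those of $H_t$ are $\tilde{\mathcal O}(\eta\sqrt m)$.

In a step from states 1–3, both layers of $g_t$ have norm of order $\eta\sqrt m$. Optimality of the projection gives
$$\begin{aligned}\theta_t&=\theta_0-\psi N\big(g_t+H_t(\theta_t-\theta_{t-1})\big)\\&=\theta_0\pm\psi N(\nabla f(\theta_{t-1},e_2))+\tilde{\mathcal O}\big(m^{-1/2}\|\theta_t-\theta_{t-1}\|\big),\end{aligned}\tag{16}$$
where the sign is that of the reward. The bound on $\varepsilon(e_2)$ then yields $\theta_t=\theta^\pm+\tilde{\mathcal O}(m^{-2/3})$.

The step from state 3 therefore begins and ends within $\tilde{\mathcal O}(m^{-2/3})$ of $\theta^+$, so its remainder in (16) is $\tilde{\mathcal O}(m^{-7/6})$. The gradient $\nabla f(\theta,e_2)$ has $\mathbf u$-part zero and $\mathbf b$-part $\sqrt m\,\sigma(\mathbf w)$. Hence, on arrival at state 4,
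$$\mathbf u=\mathbf u_0+\tilde{\mathcal O}(m^{-7/6}),\qquad\mathbf b=\mathbf b_0+\psi\frac{\sigma(\mathbf w^+)}{\|\sigma(\mathbf w^+)\|}+\tilde{\mathcal O}(m^{-7/6}).$$
Thus $f(\theta,e_1)=y+\tilde{\mathcal O}(m^{-2/3})$, and the next TD error is $y-r_4+o(\eta)$. This completes the induction.

As $p=3m$, we get $R_T=\tilde{\mathcal O}(\eta\sqrt m)=o(1)$ on every trajectory. The other terms on the right of (5) also vanish, since $\tau^*$ is constant and $\lambda\to1$. Yet the iterates spend a fixed expected fraction of the time within $\tilde{\mathcal O}(m^{-2/3})$ of each of $\theta^+$ and $\theta^-$. By (15), one of these points has error at least $c_*-o(1)$ at state 4, whose stationary mass is $1/5$. So $\mathcal E_T$ stays bounded away from zero. $\blacksquare$

For a given network and initialization, the gradients $g_t$ are uniformly bounded. Keeping the middle expression in (8) then replaces $R_T$ by a quantity of order $\sqrt T$. For every fixed $\alpha>0$, the proof of Theorem 1 therefore gives the rate $\mathcal O(1/\sqrt T)$ announced in [13], up to the width term in (6). The implied constant depends on the size of the network, as does $R_T$ in [13].

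## 5. Conclusion

The finite-time analysis of NTD-AMSGrad reduces to telescoping sums for the algorithm and a product formula for the network. The resulting proof covers all widths, depths and momentum parameters allowed in [13], and it yields a bound that decreases with $T$. Its mixing term depends on the normalized step size, and Proposition 1 shows that this dependence cannot simply be dropped.

## References

[1] R. S. Sutton. Learning to predict by the methods of temporal differences. Machine Learning. Vol. 3 (1988), pp. 9-44.

[2] J. N. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. IEEE Transactions on Automatic Control. Vol. 42 (1997), pp. 674-690.

[3] J. Bhandari, D. Russo, R. Singal. A finite time analysis of temporal difference learning with linear function approximation. Conference on Learning Theory, 2018.

[4] Q. Cai, Z. Yang, J. D. Lee, Z. Wang. Neural temporal-difference learning converges to global optima. Advances in Neural Information Processing Systems, 2019.

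[5] P. Xu, Q. Gu. A finite-time analysis of Q-learning with neural network function approximation. International Conference on Machine Learning, 2020. arXiv:1912.04511.

[6] Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. International Conference on Machine Learning, 2019.

[7] Y. Cao, Q. Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. Advances in Neural Information Processing Systems, 2019. arXiv:1905.13210.

[8] S. J. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. International Conference on Learning Representations, 2018.

[9] A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, V. Cevher. A new regret analysis for Adam-type algorithms. International Conference on Machine Learning, 2020. arXiv:2003.09729.

[10] H. Xiong, T. Xu, Y. Liang, W. Zhang. Non-asymptotic convergence of Adam-type reinforcement learning algorithms under Markovian sampling. AAAI Conference on Artificial Intelligence, 2021. arXiv:2002.06286.

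[11] T. Sun, D. Li, B. Wang. Finite-time analysis of adaptive temporal difference learning with deep neural networks. Advances in Neural Information Processing Systems, 2022.

[12] S. An, X. Huo. Adaptive optimizers can get a policy ranking wrong: Momentum, dependent data, and a two-run remedy. arXiv:2611.01216, 2026.

[13] T. Fu, Q. Wu. Finite-time bounds for AMSGrad-enhanced neural TD. Journal of Computing and Electronic Information Management. Vol. 10 (2023) No. 3.

[14] A. Benveniste, M. Métivier, P. Priouret. Adaptive Algorithms and Stochastic Approximations. Springer, 1990.

[15] B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. Communications in Mathematical Physics. Vol. 376 (2020), pp. 287-322.

[16] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. Conference on Learning Theory, 2018.

[17] S. Boucheron, G. Lugosi, P. Massart. Concentration Inequalities. Oxford University Press, 2013.

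[18] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In Compressed Sensing. Cambridge University Press, 2012. arXiv:1011.3027.

[19] D. A. Levin, Y. Peres. Markov Chains and Mixing Times. 2nd ed. American Mathematical Society, 2017.
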